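\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LC}{L_{\textup{CCDC}}}

\begin{document}

\title{Coded Distributed Computing with Linear Aggregation:\\
Optimal Loads for Many Jobs or Many Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving intermediate results between nodes is often the dominant cost of a MapReduce computation. For $J$ jobs with additive Reduce functions on $K$ nodes, each storing a fraction $\mu$ of the files, the compressed coded distributed computing (CCDC) scheme of Li, Maddah-Ali, and Avestimehr has communication load $(1-\mu)(\mu K+1)/(\mu K)$. We work in their model, with arbitrary Map functions and long intermediate values. We prove that every scheme has load at least $(1-\mu)/(\mu\min\{J,K\})$, and we attain this bound in two regimes. In the first, $\mu K$ and $\mu J$ are integers and $J$ is sufficiently large. There the optimal load is exactly $\mu K+1$ times smaller than that of CCDC. In the second, $J$ and a rational $\mu$ are fixed and $K$ is sufficiently large. For a single job, it is enough that $\mu K$ be an integer. On all parameters for which CCDC is defined, the bound is tight within an absolute constant factor, and it is asymptotically exact as $K\to\infty$ when $\mu K\le K-3$.
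\end{abstract}

\section{Introduction}
Many distributed computations end by adding up partial results, such as gradients or counts. In a MapReduce system~\cite{DG}, these results must first be shuffled to the nodes that add them, and the shuffle can take a large share of the running time.

Two techniques reduce this traffic. A combiner~\cite{DG} adds values of one function before they are sent. Coded distributed computing (CDC)~\cite{CDC} replicates the files so that one transmission serves several nodes. Li, Maddah-Ali, and Avestimehr~\cite{CCDC} merged the two in compressed CDC (CCDC). Suppose that each of $K$ nodes stores a fraction $\mu$ of the data, and that $r=\mu K$ is an integer. When the number $J$ of jobs is a multiple of $\binom{K}{r+1}$, CCDC has communication load
\begin{equation}\label{eq:ccdc}
\LC=\frac{(1-\mu)(r+1)}{r}.
\end{equation}
They left lower bounds and optimality open. Konstantinidis and Ramamoorthy~\cite{CAMR,KR} later obtained the same load with $(K/(r+1))^r$ jobs when $r+1$ divides $K$. To our knowledge, no smaller load has been reported for this multi-job model.

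In this paper, we show that every scheme has load at least
\begin{equation}\label{eq:L0}
L_0=\frac{1-\mu}{\mu\min\{J,K\}},
\end{equation}
and we give two schemes that meet this bound. The \emph{whole-job scheme} applies when $\mu K$ and $\mu J$ are integers and there are sufficiently many jobs. It keeps the files of each job together and has load $\LC/(r+1)$. The \emph{superposition scheme} applies to any $J$ and rational $\mu$ when there are sufficiently many nodes. Its senders precode each file so that the network delivers a different sum to each receiver, and the transmissions for several jobs are added together.

The gain is one of order. For fixed $\mu$, the load \eqref{eq:ccdc} stays above $1-\mu$ however large the system is. We show that the optimal load is $\min\{J,K\}^{-1+o(1)}$ as $\min\{J,K\}\to\infty$. We also determine the optimal load within an absolute constant factor on all parameters of CCDC. Outside the two regimes above, we do not determine its exact value.

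\subsection*{Other Related Work}
The journal version~\cite{ELMA} of \cite{CCDC} adds an application to distributed training. CCDC is adapted to heterogeneous systems in~\cite{DD}, and linear dependence among intermediate values, which we do not assume, is exploited in~\cite{Horii}.

The whole-job scheme rests on a simple observation: a complete job can play the role of one file in CDC. Its multicast step comes from~\cite{JCM,CDC}, with unequal segments as in heterogeneous caching~\cite{IZY}. One half of our converse adapts the argument of~\cite{CDC}. Our precoding is related to communication-efficient gradient coding~\cite{YA,JM}, which has one receiver, and to decentralized linearly separable computation~\cite{CCHW}, in which all receivers want the same functions. Here the receivers want different sums and have different side information. Indexing nodes by subsets of the data is familiar from coded caching~\cite{SZG}. For $J$ and $K$ of comparable size, we use the graphs of Alon, Moitra, and Sudakov~\cite{AMS}, which were first applied to caching in~\cite{STD}.

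\section{Motivating Example}
We illustrate the two schemes on small systems in which each node reduces one function per job. Let $\Phi_k^{(j)}$ be the output of job $j$ wanted by Node~$k$.

\subsubsection{Keeping jobs together}
Take $K=J=4$ and $\mu=\frac12$. This is the running example of~\cite{CCDC}, where the load is $\frac34$. Store all of job $j$ on Nodes $j$ and $j+1$, with indices modulo $4$. Node $i$ can then compute every output of jobs $i-1$ and $i$, and it broadcasts
\[
\Phi_{i+1}^{(i-1)}\oplus\Phi_{i-1}^{(i)}.
\]
Each of its two neighbors knows one term and wants the other. These four broadcasts deliver all eight missing outputs, so the load is $\frac4{16}=\frac14=L_0$. The same delivery pattern appears in device-to-device caching~\cite{WCYT}.

\subsubsection{Precoding within a job}
Now take $J=1$, $K=5$, and $\mu=\frac25$, so that no node can hold the job. Store file $n$ on Nodes $n$ and $n+1$ modulo $5$. View each intermediate value as two symbols of $\mathbb F_{32}$, and let each node send three symbols. Each receiver applies its own two rows of a $10\times15$ Cauchy matrix to the $15$ broadcast symbols.

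Consider one file. Its two holders control six symbols. The three other nodes impose six linear equations, namely that each should see its own intermediate value of this file. The system has a unique solution, which both holders can compute. Each node broadcasts the sum of its parts of these solutions over its files. Every receiver removes the contributions of its own files and is left with the sum that it needs. The load is $\frac{15}{10}=\frac32=L_0$, whereas the combining scheme in~\cite{CCDC} has load $2$.

\section{Problem Formulation and Main Results}
We use the model of~\cite{CCDC} and write $[n]=\{1,\dots,n\}$. There are $J$ jobs, each with its own $N$ files and $Q$ output functions. Each output is the sum in $\mathbb F_{2^T}$ of $N$ intermediate values, one computed from each file of its job.

\subsection{Network model}
The $K$ nodes share an error-free broadcast link, and $K$ divides $Q$. Each node stores at most $\mu JN$ of the $JN$ files, where $\frac1K\le\mu<1$ and $\mu JN$ is an integer. We denote by $S_f\neq\emptyset$ the set of nodes that store file $f$, and put
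\[
r=\mu K,\qquad t=\mu J.
\]
Thus $t$ is the storage of a node measured in jobs. Neither $r$ nor $t$ is assumed to be an integer unless we say so.

\subsection{Distributed computing model}
Each node reduces $Q/K$ functions of each job. We call $QT/K$ bits a \emph{block}, and measure all lengths and entropies in blocks. The block $v_{k,f}$ collects the intermediate values of file $f$ for the functions of Node~$k$.

\noindent{\bf Map phase.} Node $i$ computes $V_i=(v_{k,f}:k\in[K],\ i\in S_f)$.

\noindent{\bf Shuffle phase.} Node $i$ broadcasts a function $X_i$ of $V_i$, of length $\ell_i$.

\noindent{\bf Reduce phase.} From $V_k$ and $X=(X_1,\dots,X_K)$, Node $k$ recovers
\[
\Phi_k^{(j)}=\sum_{f\text{ in job }j}v_{k,f},\qquad j\in[J].
\]

Since the Map functions are arbitrary, a scheme must be correct for all values of the blocks $v_{k,f}$. Encoders and decoders need not be linear.

\begin{definition}[Communication Load]
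The \emph{cost} of a scheme is $C=\sum_i\ell_i$, and its \emph{load} is $L=C/(JK)$. This is the number of broadcast bits divided by $JQT$, as in~\cite{CCDC}. The \emph{optimal load} $L^*$ is the infimum of $L$ over $T$, placements, and schemes.
\end{definition}

Our schemes take $T$ large and suitably divisible, so blocks can be cut in any fixed rational proportions. The load $L_0$ corresponds to the cost $\max\{J,K\}(1-\mu)/\mu$.

\subsection{Main Results}
Write
\[
t=s+\theta,\qquad s=\lfloor t\rfloor,\qquad \theta=a/b\ \text{ in lowest terms},
\]
with $b=1$ if $a=0$, and let $K_0=b(s+1)\binom{J}{s+1}$.

\begin{theorem}\label{thm:main}
For all parameters,
\[
L^*\ge L_0=\frac{1-\mu}{\mu\min\{J,K\}}.
\]
Equality holds in each of the following cases.
\begin{itemize}
\item[(a)] \emph{Many jobs:} $r$ and $t$ are integers, and either $\binom Kr$ divides $J$ or $J\ge(r-1)\binom Kr$. Here $L^*=\frac{1-\mu}{\mu K}$.
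\item[(b)] \emph{Many nodes:} either $K_0$ divides $K$ or $K\ge K_0\lceil t/(1-\theta)\rceil$. Here $L^*=\frac{1-\mu}{\mu J}$.
\end{itemize}
If $J\ge K$, equality is possible only when $r$ and $t$ are both integers.
\end{theorem}

We describe the two schemes in Sections~\ref{sec:jobs} and~\ref{sec:nodes}, and prove the converse in Section~\ref{sec:converse}.

\begin{remark}
For $J=1$ we have $K_0=b$. Hence $L^*=1/\mu-1$ whenever $\mu K$ is an integer, which removes the ceiling from the combining load $\lceil1/\mu\rceil-1$ of~\cite{CCDC}. More generally, $K_0$ depends only on $J$ and $\mu$. So case (b) gives the optimum for every fixed $J$ and rational $\mu$ once $K$ is large. It is smaller than $\LC$ as soon as $J\ge1/\mu$. \hfill$\square$
\end{remark}

The next theorem treats exactly the parameters of CCDC, which divides each job into $r+1$ equal batches.

\begin{theorem}\label{thm:ccdc}
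Let $r\in[K-1]$, let $J=\gamma\binom K{r+1}$ with $\gamma\in\mathbb N$, and let $r+1$ divide $N$.
\begin{itemize}
\item[(a)] If $r+1$ divides $\gamma$, or if $t$ is an integer and $\gamma(K-r)\ge r^2-1$, then $L^*=\LC/(r+1)$.
\item[(b)] As $K\to\infty$, uniformly in $\gamma$, $N$, and $r\le K-3$,
\[
L^*=\Big(1+O\big((\ln K/K)^{1/5}\big)\Big)\frac{\LC}{r+1}.
\]
\item[(c)] In all cases, $L^*/L_0$ is bounded by an absolute constant.
\end{itemize}
\end{theorem}

Part (a) follows from Theorem~\ref{thm:main}(a), because $J=\gamma\frac{K-r}{r+1}\binom Kr$. Parts (b) and (c) are proved in Appendix~\ref{app:ccdc}.

\begin{remark}
An improvement for every $r$ and $\gamma$ is impossible. When $r=K-1$ and $\gamma=1$, there is one job and $\LC=L_0=1/(K-1)$, so CCDC is optimal. \hfill$\square$
\end{remark}

With no condition relating $J$ to $K$, the bound still has the right exponent for fixed $\mu$. Appendix~\ref{app:rs} deduces this from~\cite{AMS}.

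\begin{theorem}\label{thm:exp}
Fix $\mu$ and $\delta>0$. If $\min\{J,K\}$ is sufficiently large, then $L^*\le\min\{J,K\}^{-1+\delta}$.
\end{theorem}

Our placements use the fact that the storage constraint of~\cite{CCDC} is on the total over all jobs. For fixed $\mu$, however, a load of order $1/K$ is possible without moving any file.

\begin{proposition}\label{prop:same}
For the parameters of Theorem~\ref{thm:ccdc}, the file placement of CCDC admits a shuffle with load less than $(4-3\mu)/(\mu K)$.
\end{proposition}

\section{Description of the Whole-Job Scheme}\label{sec:jobs}
In this section we prove achievability in Theorem~\ref{thm:main}(a), and then Proposition~\ref{prop:same}.

\subsection{File placement}
Let $m=\lfloor J/\binom Kr\rfloor$. Each job is stored completely on a set of $r$ nodes. Every $r$-subset of $[K]$ receives $m$ jobs. The remaining jobs go to the members of a family $\mathcal H$ of distinct $r$-subsets, one job each. We choose $\mathcal H$ to minimize the sum of the squared degrees of the nodes.

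Suppose that the degree of $i$ exceeds that of $k$ by at least two. Then more members contain $i$ but not $k$ than contain $k$ but not $i$. So some $S\in\mathcal H$ with $i\in S$ and $k\notin S$ has $(S\setminus\{i\})\cup\{k\}\notin\mathcal H$. Replacing $S$ by this set lowers the sum of squares, a contradiction. The numbers of jobs on the nodes therefore differ by at most one. Their average $t$ is an integer, so every node stores exactly $t$ jobs.

\subsection{Coded computing}
We use the following form of the usual multicast exchange.

\begin{lemma}\label{lem:exchange}
Let $B$ be a group of $g+1\ge2$ nodes. Suppose that each $k\in B$ wants a packet of length $z_k$ that all other nodes of $B$ can compute. If every $z_k$ is at most $Z=\frac1g\sum_{i\in B}z_i$, the packets can be delivered at cost $Z$. In any case, cost $\frac{g+1}{g}\max_kz_k$ suffices.
\end{lemma}

\begin{proof}
Put $x_i=Z-z_i\ge0$. Then $\sum_ix_i=Z$ and $\sum_{i\ne k}x_i=z_k$. Cut the packet of Node $k$ into segments labelled by $i\in B\setminus\{k\}$, where segment $i$ has length $x_i$. Node $i$ broadcasts the XOR of the $g$ segments labelled by $i$. Every other node knows all terms except its own. For the last claim, first pad the packets to a common length.
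\end{proof}

For each $(r+1)$-set $B$ and $k\in B$, let the packet of Node $k$ consist of its outputs from the jobs stored on $B\setminus\{k\}$. All other nodes of $B$ can compute this packet, and $z_k\in\{m,m+1\}$.

The condition of Lemma~\ref{lem:exchange} reads $(r-1)z_k\le\sum_{i\ne k}z_i$. It holds if all lengths are equal, which is the case when $\binom Kr$ divides $J$. It also holds if $m\ge r-1$, since then $(r-1)(m+1)\le rm$. Each of the $J(K-r)$ missing output blocks lies in exactly one packet. Hence
\[
C=\frac{J(K-r)}r,\qquad L=\frac{1-\mu}{\mu K}.
\]

\subsection{Coded computing on the CCDC placement}
In CCDC, each $(r+1)$-set $A$ of nodes holds $\gamma$ jobs. Such a job has one batch for each $i\in A$, and this batch is stored on $A\setminus\{i\}$.

\begin{proof}[Proof of Proposition~\ref{prop:same}]
Each node of $A$ lacks the sum over one batch. One exchange in $A$ delivers these sums at cost $(r+1)/r$ per job, as in~\cite{CCDC}.

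Now let $k\notin A$ and $g=\lceil r/2\rceil$. Divide the bit positions of a block into equal ranges indexed by the $g$-subsets $P$ of $A$. On range $P$, write the output of Node $k$ as the sum over the batches $i\notin P$ plus the sum over the batches $i\in P$. Every node of $P$ knows the first sum, and every node of $A\setminus P$ knows the second.

Deliver all first sums by exchanges in the groups $P\cup\{k\}$. Separately, deliver all second sums in the groups $(A\setminus P)\cup\{k\}$. By symmetry, the packets in an exchange have equal lengths. The cost per job and per node $k\notin A$ is thus
\[
\frac1g+\frac1{r+1-g}\le\frac{4(r+1)}{r(r+2)}<\frac4r.
\]
It follows that $L\le\frac{r+1+4(K-r-1)}{rK}<\frac{4-3\mu}{r}$.
\end{proof}

\section{Description of the Superposition Scheme}\label{sec:nodes}
In this section we prove achievability in Theorem~\ref{thm:main}(b).

\subsection{File placement}
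Since $tN$ is an integer, $b$ divides $N$. Divide each job into $b$ equal batches indexed by $\mathbb Z_b$. A \emph{type} is a triple $(G,p,u)$ with
\[
G\subseteq[J],\quad |G|=s+1,\quad p\in G,\quad u\in\mathbb Z_b.
\]
A node of this type stores the $s$ jobs in $G\setminus\{p\}$ completely. It also stores the $a$ batches $u,\dots,u+a-1$ of job $p$, which we call its \emph{partial job} even when $a=0$. This is exactly $tN$ files.

There are $K_0$ types. Give each of them $m$ or $m+1$ nodes, where now $m=\lfloor K/K_0\rfloor\ge1$. Every file is then stored somewhere.

\noindent{\bf Example (file placement).} Let $K=6$, $J=2$, and $\mu=\frac23$. Then $t=\frac43$ and $K_0=6$. Three nodes store job 1 and different thirds of job 2. The other three store job 2 and different thirds of job 1. \hfill$\square$

\subsection{Coded computing}
\subsubsection{Precoding one job}
The following lemma holds for any placement. Its senders and receivers may overlap.

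\begin{lemma}\label{lem:precode}
Fix a job $j$, a set $\mathcal T$ of senders, a set $\mathcal R$ of receivers, and rational numbers $\ell_i\ge0$ for $i\in\mathcal T$. Suppose that every file $f$ of the job satisfies
\begin{equation}\label{eq:supply}
\sum_{i\in\mathcal T\cap S_f}\ell_i\ \ge\ |\mathcal R\setminus S_f|.
\end{equation}
Then the senders have messages of lengths $\ell_i$, depending only on job $j$, from which every $k\in\mathcal R$ recovers $\Phi_k^{(j)}$ using its local values.
\end{lemma}

\begin{proof}
Choose $\nu\in\mathbb N$ so that all $\nu\ell_i$ are integers. Identify the additive group of blocks with $\mathbb F^\nu$, where $\mathbb F$ is a field of characteristic two with at least $\nu(|\mathcal R|+\sum_i\ell_i)$ elements. Let $D$ be a Cauchy matrix over $\mathbb F$ with $\nu$ rows for each receiver and $\nu\ell_i$ columns for each sender $i$. Denote the rows of receiver $k$ by $D_k$.

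Every square submatrix of $D$ is invertible. By \eqref{eq:supply}, the submatrix formed by the rows of $\mathcal R\setminus S_f$ and the columns of $\mathcal T\cap S_f$ has full row rank. A fixed right inverse of it gives a vector $y_f$, supported on the coordinates of $\mathcal T\cap S_f$, such that
\[
D_ky_f=v_{k,f}\qquad\text{for all }k\in\mathcal R\setminus S_f.
\]
Every node that stores $f$ can compute the entire vector $y_f$.

Let $y=\sum_fy_f$, summed over the files of the job. Sender $i$ broadcasts its coordinates of $y$, which involve only files that it stores. Receiver $k$ computes
\[
D_k\Big(y-\sum_{f:\,k\in S_f}y_f\Big)=\sum_{f:\,k\notin S_f}v_{k,f}
\]
and adds its local values.
\end{proof}

\subsubsection{Choosing the lengths}
Fix an $(s+1)$-set $G$ of jobs. Let $\mathcal T_G$ be the set of nodes whose type has first entry $G$. For $j\in G$, let $\mathcal R_{G,j}$ be the set of nodes whose complete jobs are exactly $G\setminus\{j\}$. It consists of
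\begin{itemize}
\item the nodes of the types $(G,j,u)$, whose numbers we denote by $n_{j,u}$, with $n_j=\sum_un_{j,u}$; and
\item a further $e_j$ nodes whose partial job lies outside $G$. These fall into $(J-s-1)b$ types and store nothing of job $j$.
\end{itemize}
Define
\begin{equation}\label{eq:x}
x_G=\frac1t\sum_{j\in G}\big(e_j+(1-\theta)n_j\big),\qquad
x_{p,u}=\frac{x_G-e_p}{b-a}-n_{p,u}.
\end{equation}
Each node of type $(G,p,u)$ is assigned the length $x_{p,u}/n_{p,u}$. We check three properties.

First, the lengths are nonnegative. Let $m'\in\{m,m+1\}$ be the largest number of nodes of any type. Since $(J-s-1)+(1-\theta)=J-t$,
\[
x_G\ge\frac{s+1}{t}\,mb(J-t),\qquad
e_p+(b-a)n_{p,u}\le m'b(J-t).
\]
It is therefore enough that $(s+1)m\ge tm'$. If $K_0$ divides $K$, then $m'=m$ and this is clear. Otherwise the hypothesis gives $m(1-\theta)\ge t$, which is the same as $(s+1)m\ge t(m+1)$.

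Second, the lengths in $\mathcal T_G$ add up to $x_G$. Indeed, by \eqref{eq:x},
\[
\sum_{p,u}x_{p,u}
=\frac{(s+1)x_G-\sum_{p\in G}\big(e_p+(1-\theta)n_p\big)}{1-\theta}
=\frac{s+1-t}{1-\theta}\,x_G=x_G.
\]

Third, \eqref{eq:supply} holds for $\mathcal T_G$, $\mathcal R_{G,j}$, and every file $f$ of a job $j\in G$. The senders that lack $f$ are those of the types $(G,j,u)$ with $u$ in a certain set $U$ of size $b-a$. The total length of the senders that store $f$ is thus
\[
x_G-\sum_{u\in U}x_{j,u}=e_j+\sum_{u\in U}n_{j,u}=|\mathcal R_{G,j}\setminus S_f|.
\]

\subsubsection{Superposing the jobs}
For each $j\in G$, Lemma~\ref{lem:precode} now gives messages $X_i^{(j)}$, $i\in\mathcal T_G$, that serve $\mathcal R_{G,j}$. Their lengths do not depend on $j$. Node $i\in\mathcal T_G$ broadcasts
\[
X_i=\bigoplus_{j\in G}X_i^{(j)}.
\]
A node in $\mathcal R_{G,j}$ stores every other job of $G$ completely. It can therefore compute and cancel all terms except $X_i^{(j)}$, and then recover its output of job $j$. Every node that does not store job $j$ completely belongs to $\mathcal R_{G,j}$ for exactly one $G$. So all outputs are recovered.

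Finally, sum the first formula in \eqref{eq:x} over $G$. Each node is counted $J-s-1$ times among the $e_j$ and once among the $n_j$. Hence
\[
C=\sum_Gx_G=\frac{K(J-t)}t,\qquad L=\frac{1-\mu}{\mu J}.
\]

\noindent{\bf Example (coded computing).} In the six-node example, $G=\{1,2\}$, $x_G=3$, and every node sends half a block. Each file has four holders, whose total length $2$ equals the number of nodes that lack it. The load is $\frac14$ with two jobs. On the same cluster, CCDC needs six jobs and has load $\frac5{12}$. \hfill$\square$

\section{Converse}\label{sec:converse}
We show that every scheme has cost at least $K(1-\mu)/\mu$ and at least $J(1-\mu)/\mu$. Extra stored files can be ignored by a scheme, so we may assume that every node stores exactly $tN$ files.

\subsection{A bound from individual files}
Fix a file $f$, and set all blocks to zero except $v_{k,f}$ for $k\notin S_f$. The local values and messages of the nodes outside $S_f$ are then constant. Each such node must still recover its block $v_{k,f}$. So the messages from $S_f$ determine $K-|S_f|$ arbitrary blocks, and
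\begin{equation}\label{eq:cut}
\sum_{i\in S_f}\ell_i\ge K-|S_f|.
\end{equation}
Write this as $\sum_{i\in S_f}(\ell_i+1)\ge K$ and sum over all $JN$ files. We obtain $\mu JN(C+K)\ge JNK$, that is, $C\ge K(1-\mu)/\mu$.

\begin{remark}
For one job, \eqref{eq:cut} is condition \eqref{eq:supply} with $\mathcal T=\mathcal R=[K]$. Thus, for \emph{every} placement of a single job, a nonnegative rational vector of message lengths is achievable if and only if it satisfies \eqref{eq:cut} for all $f$. \hfill$\square$
\end{remark}

\subsection{A bound from subsets of nodes}
We follow the induction of~\cite{CDC}, counting jobs in place of files. Let all blocks be independent and uniform, and put $\Phi_k=(\Phi_k^{(j)})_{j\in[J]}$. For $U\subseteq[K]$, define
\[
Y_U=(V_k,\Phi_k)_{k\in U},\qquad h(U)=H(X\mid Y_U).
\]
Let $c(U)$ be the number of jobs having a file that no node of $U$ stores.

Let $k\notin U$ and $U'=U\cup\{k\}$. In each job counted by $c(U')$, choose one file $f$ stored outside $U'$. The chosen blocks $v_{k,f}$ enter neither $V_k$ nor $Y_U$. Given all other blocks, they are determined by $\Phi_k$. Hence $H(\Phi_k\mid V_k,Y_U)\ge c(U')$. Since $X_k$ is a function of $V_k$, and $\Phi_k$ is a function of $(X,V_k)$,
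\begin{equation}\label{eq:step}
H(X\mid X_k,Y_U)\ge H(X,\Phi_k\mid V_k,Y_U)\ge c(U')+h(U').
\end{equation}
The messages from $U$ are determined by $Y_U$, so $\sum_{k\notin U}H(X_k\mid Y_U)\ge h(U)$. Consequently,
\[
\sum_{k\notin U}H(X\mid X_k,Y_U)\le(K-|U|-1)\,h(U).
\]
Let $h_u$ and $c_u$ be the averages of $h$ and $c$ over the sets of size $u$. Combining the last inequality with \eqref{eq:step} gives
\[
\frac{h_u}{K-u}\ge\frac{c_{u+1}+h_{u+1}}{K-u-1},\qquad 0\le u\le K-2.
\]
By iteration,
\begin{equation}\label{eq:chain}
C\ge h_0\ge\sum_{u=1}^{K-1}\frac K{K-u}\,c_u.
\end{equation}

A job has $N$ files, so $c(U)$ is at least $1/N$ times the number of files stored outside $U$. Therefore
\[
c_u\ge\bar c_u:=\frac1N\sum_f\binom{K-|S_f|}{u}\Big/\binom Ku .
\]
For $1\le\rho\le K$, we have the identity
\[
\sum_{u=1}^{K-1}\frac K{K-u}\,\frac{\binom{K-\rho}u}{\binom Ku}
=\sum_{u=1}^{K-1}\frac{\binom{K-1-u}{\rho-1}}{\binom{K-1}{\rho-1}}
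=\frac{\binom{K-1}{\rho}}{\binom{K-1}{\rho-1}}=\frac{K-\rho}\rho .
\]
Moreover $\bar c_1=J-t$, while $c_1\ge J-s$ because a node holds at most $s$ complete jobs. Substituting in \eqref{eq:chain},
\begin{equation}\label{eq:final}
C\ge\frac1N\sum_f\frac{K-|S_f|}{|S_f|}+\frac{K\theta}{K-1}
\ge\frac{J(1-\mu)}\mu+\frac{K\theta}{K-1}.
\end{equation}
The last step is Jensen's inequality, since the average of $|S_f|$ is $r$. This proves $L^*\ge L_0$.

If $t$ is not an integer, then $\theta>0$. If $r$ is not an integer, the $|S_f|$ are not all equal, and Jensen's inequality is strict for each of the finitely many placements. In either case $L^*>(1-\mu)/(\mu K)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
For MapReduce jobs with linear aggregation, the load $(1-\mu)/(\mu\min\{J,K\})$ is a lower bound for all parameters. It is the exact optimum with sufficiently many nodes, and with sufficiently many jobs when $\mu K$ and $\mu J$ are integers. In the latter case it improves on CCDC by the factor $\mu K+1$. The exact load for the remaining parameters is open, as is the optimal load when storage is limited separately for each job.

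\appendices
\section{Communication Load at the CCDC Parameters}\label{app:ccdc}
We prove Theorem~\ref{thm:ccdc}(b) and (c). Put $d=K-r$. For (b), we have $d\ge3$ and may take $K$ large. By the converse, it suffices to achieve cost $(1+O(\epsilon))Jd/r$, where $\epsilon=(\ln K/K)^{1/5}$.

\subsection{The case $r(r+2)\le K$}
Write $J=J'+J''$, where $K$ divides $J'$ and $0\le J''<K$. Since $J\ge\frac d{r+1}\binom Kr\ge r\binom Kr$ and $\binom Kr\ge K$, we have $J'\ge(r-1)\binom Kr$. The whole-job scheme serves $J'$ jobs at cost $J'd/r$.

Each node has room for $\mu J''N\ge J''N/K$ more files. List the remaining files job by job, and fill the nodes one after another, storing each file once. This cuts the list into fewer than $2K$ runs, each within one job and one node. For every run, its node sends the appropriate partial sum to each other node. The extra cost is at most $2K^2$. As $J\ge\binom K2$, $d\ge K/2$, and $r\le\sqrt K$, this is $O(K^{-1/2})Jd/r$.

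\subsection{The case $r(r+2)>K$}
Store each job $j$ completely on a random set $A_j$, independently over the jobs. With probability $1-\epsilon$ this is a uniform $r$-set, and otherwise it is a uniform $(r-1)$-set.

\emph{Storage.} The number of jobs missing from a node is binomial with mean $J(d+\epsilon)/K$. The storage constraint asks that it be at least $Jd/K$. By the Chernoff bound, this fails with probability at most
\[
\exp\Big(-\frac{\epsilon^2J}{2K(d+\epsilon)}\Big).
\]
If $d=3$, then $J\ge\binom K2$, and if $d\ge4$, then $J\ge\binom K3$. In both cases $J/(d+1)\ge K^2/10$. So the placement is invalid with probability at most $Ke^{-\epsilon^2K/20}\le\epsilon$.

\emph{Shuffle.} Let $w=\lceil\epsilon r\rceil$ and $g=r-w$. Since $r>\sqrt K-1$, we have $\epsilon r\ge1$, and so $(1-2\epsilon)r\le g\le r-1$. For $k\notin A_j$, cut $\Phi_k^{(j)}$ into equal pieces indexed by the $g$-subsets $P$ of $A_j$. Assign piece $P$ to the group $P\cup\{k\}$. In a group $B$ of size $g+1$, the packet of Node $k$ then has length
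\[
z_{B,k}=\sum_j\mathbf 1\{A_j\cap B=B\setminus\{k\}\}\Big/\binom{|A_j|}g .
\]
By symmetry, all these lengths have the same mean $\bar z$, and
\begin{equation}\label{eq:mean}
(g+1)\binom K{g+1}\bar z=J(d+\epsilon).
\end{equation}

Put $\beta=\binom{r-1}g$. Then $\beta z_{B,k}$ is a sum of independent variables in $[0,1]$, with mean $\lambda=\beta\bar z$. Counting the triples $(k,P,A)$ with $P\subseteq A$, $k\notin A$, $|P|=g$, and $|A|=r$ gives
\[
(g+1)\binom K{g+1}\binom{d+w-1}{w}=d\binom Kr\binom rg .
\]
Together with \eqref{eq:mean} and $d\ge3$, this yields
\[
\lambda\ge\frac J{\binom Kr}\binom{d+w-1}w\frac wr
\ge\frac d{r+1}\cdot\frac{w^2}2\cdot\frac wr
\ge\frac{\epsilon^3dr}4\ge\frac{\epsilon^3K}4 .
\]
Thus $\ln K\le4\epsilon^2\lambda$. Since $\mathbb E\exp(\epsilon\beta z_{B,k})\le\exp(\lambda(e^\epsilon-1))$, Jensen's inequality gives
\[
\mathbb E\max_{k\in B}\beta z_{B,k}\le\frac{\ln K+\lambda(e^\epsilon-1)}\epsilon\le(1+5\epsilon)\lambda .
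\]
By Lemma~\ref{lem:exchange} and \eqref{eq:mean}, the expected cost is at most $(1+5\epsilon)J(d+\epsilon)/g$. Conditioning on a valid placement multiplies this bound by at most $1/(1-\epsilon)$. Some valid placement therefore has cost $(1+O(\epsilon))Jd/r$, which proves (b).

\subsection{The constant factor}
For bounded $K$, part (c) follows from \eqref{eq:ccdc}, because $\LC\le KL_0$. For large $K$ and $d\ge3$, it follows from (b). Two cases remain, and we may assume $K\ge6$.

If $d=2$, then $J=\gamma K$. In each set of $K$ jobs, store job $j$ on all nodes except $j$ and $j+1$ modulo $K$. Partition the cycle of nodes into at most three independent sets, each of size at least two. Within such a set, every node wants two blocks known to all the others, so one exchange costs at most $4$. The total cost is at most $12\gamma$, while the lower bound is $2J/(K-2)\ge2\gamma$.

If $d=1$, then $K$ divides $N$. List the files job by job, cut the list into $K$ equal intervals, and let Node $k$ store all but interval $k$. An interval meets at most $\lceil J/K\rceil+1\le3\max\{J,K\}/K$ jobs. Node $k$ needs one partial sum for each of these jobs, and all other nodes know these sums. One exchange among all nodes costs at most $3\max\{J,K\}/(K-1)$, which is three times the lower bound. This proves (c).

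\section{Communication Load for General $J$ and $K$}\label{app:rs}
We prove Theorem~\ref{thm:exp} using the following form of \cite[Theorem~2.6]{AMS}. For every $\delta>0$, there are an integer $\kappa\ge2$ and $\eta>0$ such that, for all large even $h$, some graph on $W=\kappa^h$ vertices misses at most $W^{2-\eta}$ edges and has its edges partitioned into at most $W^{1+\delta/2}$ induced matchings.

Let $n=\min\{J,K\}$, and choose $W$ with $2n\le W\le2\kappa^2n$. At least half the vertices have at most $4W^{1-\eta}$ non-neighbors. Take the subgraph induced by $n$ of them. Each of its vertices has $o(n)$ non-neighbors, and its edges are partitioned into $O(n^{1+\delta/2})$ induced matchings.

Divide the nodes into $\lceil K/n\rceil$ classes and the jobs into $\lceil J/n\rceil$ classes. Each class has at most $n$ members, and at least one class of nodes has exactly $n$. Label the members of each class by distinct vertices. A node stores a job completely if their labels are equal or nonadjacent. Every job is then stored, and each node stores $o(n)\lceil J/n\rceil\le\mu J$ jobs when $n$ is large.

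Fix a class of nodes, a class of jobs, and one induced matching. Consider all pairs $(k,j)$ from these classes whose labels form an edge of the matching. Their nodes are distinct. Because the matching is induced, the node of each pair stores the jobs of all other pairs. If there are at least two pairs, Lemma~\ref{lem:exchange} delivers their blocks $\Phi_k^{(j)}$ at cost at most $2$. If there is only one, any holder of the job sends the block.

Every missing output is delivered in this way. Therefore
\[
L\le\frac{2\lceil K/n\rceil\lceil J/n\rceil\,O(n^{1+\delta/2})}{JK}=O(n^{-1+\delta/2}),
\]
which is at most $n^{-1+\delta}$ for large $n$.

\end{document}
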